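# The price of dimension in sample-average approximation for saddle-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Lipschitz, strongly convex minimization, sample-average approximation has excess risk $O(1/n)$ in every dimension. For strongly convex–strongly concave saddle-point problems, the known fast rates for its duality gap need a smooth coupling between the players. We remove that assumption and determine the worst-case gap as a joint function of the sample size $n$, the dimension $d$ and a constant describing the geometry of the norms, up to powers of $\log d$. For Euclidean and $\ell_1$ norms and $d\le n$, the rate is $d^{1/3}/n$. For arbitrary norms, the bound $O((d+\log(1/\delta))/n)$ holds with probability $1-\delta$, and some norms attain $d/n$ when $d\le n^{1/4}$. The main idea is to combine stability and covering numbers along the Doob martingale of the best response.

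## 1 Introduction

Adversarial learning, robust optimization and games with random payoffs lead to the stochastic saddle point (SSP) problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \big[F(x,y)=\mathbf PF(x,y,\xi)\big].\tag{1}$$
Here $\mathcal X,\mathcal Y\subset\mathbb R^d$ are convex and compact, and $\mathbf P$ integrates over $\xi\sim P$ with all other arguments fixed. Given independent $\xi_1,\dots,\xi_n\sim P$, let $\mathbf P_k$ denote the average over the first $k$ of them. Sample-average approximation (SAA) returns the solution $(\hat x,\hat y)$ of the empirical saddle point (ESP) problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathbf P_nF(x,y,\xi).\tag{2}$$

**Definition 1.** The *weak excess risk* is $\max_y\mathbb EF(\hat x,y)-\min_x\mathbb EF(x,\hat y)$.

**Definition 2.** The *strong excess risk*, or duality gap, is $\Delta^s=\max_yF(\hat x,y)-\min_xF(x,\hat y)$.

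Only the strong risk certifies that the computed pair is an approximate equilibrium. For strongly convex–strongly concave losses, Zhang et al. [2] bound it by $O(1/n)$ times a factor that grows with the cross-smoothness constant $L_{x,y}$. Pirau [1] proves $O((d+\log(1/\delta))/n)$ in arbitrary norms when $L_{x,y}$ is below the strong convexity constants, and asks whether this condition can be relaxed. This leaves open whether SAA has a fast rate without any coupling condition, and what the dimension then costs.

**Notation.** The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. The Euclidean norm is $|\cdot|$. A tilde hides logarithmic factors.

**Contributions.** We answer both questions. The bound of [1] holds with no coupling condition and no differentiability. Its factor $d$ is necessary for some norms. For Euclidean and $\ell_1$ norms the correct factor is $d^{1/3}$. These statements are cases of a single upper bound, whose expectation form we match, up to logarithms of $d$, for all values of the parameters.

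| Method | Reference | Further conditions | Risk | Rate |
|---|---|---|---|---|
| ESP | [2] | none | weak | $O(1/n)$ |
| ESP | [2] | Lipschitz gradients | strong, mean | $O\big((1+L_{x,y}/\sqrt{\sigma_x\sigma_y})/n\big)$ |
| ESP | [1] | $L_{x,y}\le\min(\sigma_x,\sigma_y)$ | strong, tail | $O((d+\log\frac1\delta)/n)$ |
| Epoch-GDA | [3] | Euclidean norms | strong, tail | $\tilde O(1/n)$ |
| ESP | this work | none | strong, tail | $O((d+\log\frac1\delta)/n)$ |
| ESP | this work | $\ell_p$ norms, $1\le p\le2$ | strong, mean | $\tilde\Theta(\min(d,n)^{1/3}/n)$ |

*Table 1. Rates under Assumptions 1 and 2 below.*

## 2 Related work

For Lipschitz, strongly convex minimization, stability gives a dimension-free $O(1/n)$ rate in expectation [9] and with high probability [10, 11]. Without strong convexity the dimension does matter [12, 13].

For SSP problems, stability was studied in [2, 4, 5], and localization in [1, 6]; the analysis in [1] extends [14]. The fast rates for the strong risk in these works use smoothness. Without it, the distance bound of [2] gives only $O(n^{-1/2})$. The differences between the risk measures are examined in [7, 8]. Stochastic approximation reaches the fast rate without smoothness [3], so in the Euclidean case our lower bound measures a cost of SAA itself.

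Our proofs borrow several ideas. Averaging over resamples is a known source of stability [15]. Dyadic conditional expectations were applied to stable algorithms in [16]. Entropy estimates for exchangeable sequences appear in proofs of finite de Finetti theorems [17]. The lower bound uses maxima over spherical caps as in Feldman [12], random Fourier features [18], and a convex interpolation formula of the type studied in [19].

## 3 Assumptions and main result

Fix norms $\|\cdot\|_x,\|\cdot\|_y$ on $\mathbb R^d$. A function $f$ is $\sigma$-strongly convex if, for all $v,v'$ and $\alpha\in[0,1]$,
$$f(\alpha v+(1-\alpha)v')\le\alpha f(v)+(1-\alpha)f(v')-\tfrac\sigma2\alpha(1-\alpha)\|v-v'\|^2.$$

**Assumption 1.** For almost every $\xi$, the loss $F(x,y,\xi)$ is $\sigma_x$-strongly convex in $x$ and $\sigma_y$-strongly concave in $y$.

**Assumption 2.** For almost every $\xi$, it is $L_x$-Lipschitz in $x$ and $L_y$-Lipschitz in $y$.

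Put $\mathcal L=L_x^2/\sigma_x+L_y^2/\sigma_y$. The norms enter through a parameter familiar from mirror descent.

**Definition 3.** A norm has *geometry constant at most* $\Lambda\ge1$ if some function $\omega$ on $\mathbb R^d$ is $1$-strongly convex for this norm and satisfies $0\le\omega(v)\le\frac\Lambda2\|v\|^2$.

Euclidean norms have $\Lambda=1$. The $\ell_p$ norms with $1\le p\le2$ have $\Lambda\lesssim\log(ed)$, because $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex in $\ell_q$ for $1<q\le2$ [21]. Every norm has $\Lambda\le d$ by John's theorem. Define
$$R(D)=\min\{\Lambda,\ n^{1/4}\}+\min\{(\Lambda D)^{1/3},\ (nD)^{1/6}\},$$
$$d^+=\min\{n,\ d\log^9(ed)\},\qquad d^-=\frac{\min(d,n)}{\log(e\min(d,n))}.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let both norms have geometry constant at most $\Lambda$. Let $\delta\in(0,1)$ and $u=\log(e/\delta)$. With probability at least $1-\delta$,*
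$$\Delta^s\ \lesssim\ \frac{\mathcal L}{n}\Big(R(d^+)+(ud^+)^{1/3}+u\Big).$$
*Consequently $\mathbb E\Delta^s\lesssim\mathcal LR(d^+)/n$.*

**Theorem 2.** *For all $n,d\ge1$ and $1\le\Lambda\le d$, there is a problem satisfying the hypotheses of Theorem 1 such that*
$$\mathbb E\Delta^s\ \gtrsim\ \mathcal LR(d^-)/n.$$
*When $\Lambda=1$, both of its norms are Euclidean.*

The two bounds on the expectation differ by a factor $O(\log^{10/3}(e\min(d,n)))$.

**Corollary 1.** *Consider problems satisfying Assumptions 1 and 2.*

*(a) For any norms, $\Delta^s\lesssim\mathcal L(d+\log(1/\delta))/n$ with probability at least $1-\delta$.*

*(b) For the $\ell_p$ norm with $1\le p\le2$, the worst-case value of $\mathbb E\Delta^s/\mathcal L$ is $\min(d,n)^{1/3}/n$, up to powers of $\log(ed)$.*

*(c) The worst-case value over all norms is as follows, up to powers of $\log(ed)$. In the first regime it is sharp up to constants.*

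| $d\le n^{1/4}$ | $n^{1/4}\le d\le n^{1/2}$ | $n^{1/2}\le d\le n$ | $d\ge n$ |
|---|---|---|---|
| $d/n$ | $n^{-3/4}$ | $d^{1/6}n^{-5/6}$ | $n^{-2/3}$ |

*Proof.* Take $\Lambda=d$. Then $R(d^+)\lesssim d$ and $(ud^+)^{1/3}\le u+\sqrt{d^+}\lesssim u+d$, which gives (a). Evaluating $R$ gives (c). For (b), use $\Lambda\lesssim\log(ed)$ in Theorem 1. For the lower bound, $\ell_p^d$ has a subspace of dimension at least $cd$ on which its norm is within a factor $2$ of a Euclidean norm [20]. Place the Euclidean problem of Theorem 2 in this subspace. ∎

## 4 Examples

### 4.1 Recourse with adversarial prices

Let $x$ be a stock bought in advance and $y$ an adversarial price shift. Consider
$$F(x,y,\xi)=\min_{v\ge0}\{\langle c_\xi+y,v\rangle:\ W_\xi v\ge b_\xi-x\}+\tfrac\sigma2|x|^2-\tfrac\sigma2|y|^2$$
on Euclidean unit balls. Suppose the linear program always has primal and dual solutions of norm at most $L$, and $\sigma\le L$. Then Assumptions 1 and 2 hold with $\mathcal L\lesssim L^2/\sigma$.

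This loss is generally nondifferentiable. On its smooth pieces, the mixed derivatives involve inverses of basis matrices, which can be arbitrarily large. Theorem 1 still gives $\mathbb E\Delta^s=\tilde O(L^2d^{1/3}/(\sigma n))$.

### 4.2 Regularized convex–concave problems

Let the loss be convex–concave and $L$-Lipschitz on Euclidean unit balls. Adding $\frac\sigma2(|x|^2-|y|^2)$ changes every duality gap by at most $\sigma$. With $\sigma=L(d^+)^{1/6}/\sqrt n$, Theorem 1 bounds the expected gap of the regularized ESP solution, measured in the original problem, by $O(\sigma)$. Thus $\tilde O(d^{1/3}L^2/\varepsilon^2)$ samples suffice for accuracy $\varepsilon$. Uniform convergence can require order $dL^2/\varepsilon^2$ samples [12].

## 5 Proof

The ESP solution is stable, but a best response to it can be much less stable. We handle this with three ingredients.

1. We condition on the event that the gap is large. The sample stays exchangeable, so a tail bound reduces to estimates of expectations.
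2. We replace the best response by its conditional expectations given fewer and fewer observations. Forgetting $m$ observations creates a Jensen gap proportional to $\sqrt m$, and leaves a sensitivity proportional to $1/\sqrt m$.
3. We bound the small values of each Jensen gap by covering numbers, and its large values by stability. The leading term involves only the product of the two quantities above, so it is the same at every scale $m$.

### 5.1 The upper bound

For $z=(x,y)$ and $w=(x',y')$ in $\mathcal X\times\mathcal Y$, put
$$\Phi(z,w,\xi)=\frac{F(x,y',\xi)-F(x',y,\xi)}{\mathcal L},\qquad\|z\|^2=\frac{\sigma_x\|x\|_x^2+\sigma_y\|y\|_y^2}{\mathcal L}.$$
This norm has geometry constant at most $\Lambda$. The function $\Phi$ is antisymmetric in $(z,w)$, and is $1$-Lipschitz and $1$-strongly convex in $z$. In particular, $|\Phi(z,w,\xi)|\le\|z-w\|$. If $\bar\Phi$ is any average of $\Phi$ over $\xi$ and $\bar z$ is the corresponding saddle point, then
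$$\bar\Phi(z,\bar z)\ge\tfrac12\|z-\bar z\|^2\quad\text{for all }z.\tag{3}$$

The function $G(z)=\max_w\mathbf P\Phi(z,w)$ is convex and $1$-Lipschitz. Its maximizer $w$ satisfies $\frac12\|z-w\|^2\le G(z)\le\|z-w\|$, so $G\le2$.

Let $z^*$ solve (1), let $\hat z_k$ be the ESP solution for $\xi_1,\dots,\xi_k$, and write $\hat z=\hat z_n$. Let $\hat w$ be the maximizer in $G(\hat z)=\Delta^s/\mathcal L$.

We will prove that, for a large absolute constant $C_0$ and every $u\ge1$,
$$A\ge A(u):=C_0\big(R(d^+)+(ud^+)^{1/3}+u\big)\ \Longrightarrow\ \Pr\{A\le nG(\hat z)<2A\}\le e^{-u}.\tag{4}$$
Since $2^iA(u)\ge A(2^iu)$, this gives $\Pr\{nG(\hat z)\ge A(u)\}\le\sum_{i\ge0}e^{-2^iu}\le2e^{-u}$. That is the tail bound of Theorem 1. The expectation bound follows by integration, because $(d^+)^{1/3}\le R(d^+)$.

Suppose that $A\ge A(u)$ and the event in (4) has probability greater than $e^{-u}$. **In this subsection and in Appendices A and B, the sample is conditioned on this event.** Its law is then exchangeable and has density at most $e^u$ with respect to $P^n$.

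Put $g=A/n$ and $\rho=4\sqrt g$. By (3) and the bound on the maximizer, $\hat z$ and $\hat w$ lie in
$$B=\{z\in\mathcal X\times\mathcal Y:\|z-z^*\|\le\rho\}.$$
Equip products of copies of $B$ with the sum of the norms. Define
$$\Theta_k=(Z_k,W_k)=\mathbb E[(\hat z,\hat w)\mid\xi_1,\dots,\xi_k],\qquad\kappa_k=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\xi_k\mid\xi_1,\dots,\xi_{k-1})\,\|\,P\big),$$
$$r_k=\frac{\sqrt{n-k}}n,\qquad s_k^2=\mathbb E\|\Theta_k-\Theta_{k-1}\|^2+\rho^2\kappa_k.$$
The generalization error of a random pair $U\in B^2$ is
$$\Gamma(U)=\mathbb E[\mathbf P\Phi(U)-\Phi(U,\xi_1)].$$

**Lemma 1.** *For $n/2\le k\le n$, we have $g-9r_k\le\Gamma(\Theta_k)\le Cs_k$. For each integer $1\le m\le n/4$, there is an index $k(m)$ with $m\le n-k(m)<2m$ and*
$$s_{k(m)}^2\lesssim\frac gm\Big(u+\min\{\Lambda,\sqrt m/A\}\Big).$$

**Lemma 2.** *Let $n/2\le k<k'\le n$, $r=r_k$, $\ell\ge\log(e+d\rho/r)$ and $\eta=\sqrt{(d\ell+u)/n}$. Suppose $s>0$ satisfies either $s\ge s_k+s_{k'}$ or $s=\rho\eta$. Then*
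$$\Gamma(\Theta_{k'})-\Gamma(\Theta_k)\lesssim\ell\big(\sqrt{rs\eta}+(r+s)\eta\big).$$

The lemmas are proved in Appendices A and B. We now derive a contradiction from them.

*The coarsest scale.* Set $V=u+\min\{\Lambda,n/A^3\}$. Considering both cases of each minimum in $R$, the inequality $A\ge A(u)$ gives
$$V\le2A/C_0,\qquad Vd^+\le2(A/C_0)^3.\tag{5}$$
Let $m_1=\lceil C_1nV/A\rceil$, where $C_1\ge2$. Since $A\le2n$, we have $m_1\le2C_1nV/A$. This is at most $n/8$ once $C_0\ge32C_1$.

For $m\le2m_1$, we have $\min\{\Lambda,\sqrt m/A\}\le2\sqrt{C_1}V$. Lemma 1 therefore yields
$$s_{k(m)}^2\lesssim\sqrt{C_1}\,gV/m.\tag{6}$$
For $m\ge m_1$ the right side is at most $g^2/\sqrt{C_1}$. Fix the absolute constant $C_1$ so that
$$\Gamma(\Theta_{k(m)})\le g/4\quad\text{for }m_1\le m\le2m_1.\tag{7}$$
Implied constants may now depend on $C_1$. They do not depend on $C_0$, which is chosen last.

*The finest scale.* Let $m_*=\lfloor A^2/1000\rfloor$. If $m\le\min(m_*,n/4)$, Lemma 1 gives $\Gamma(\Theta_{k(m)})\ge g/2$. By (7) we must have $m_*<m_1$, and hence $A^3\lesssim nV$. If $d^+=n$, this contradicts (5). We may therefore assume $d^+=d\log^9(ed)$.

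Put $N=A+d$ and $m_0=\max\{m_*,\lfloor n/N^4\rfloor\}\le m_1$. For $m\ge m_0$ we have $\rho/r_{k(m)}\lesssim N^{5/2}$. Thus $\ell=C\log N$ is admissible in Lemma 2 at all these scales. We claim that
$$\Gamma(\Theta_{k(m_0)})\ge g/2.\tag{8}$$
This was just shown when $m_0=m_*$. Otherwise $n\ge N^4$, and
$$r_{k(m_0)}\lesssim N^{-2}n^{-1/2},\qquad\rho\lesssim\sqrt{N/n},\qquad\eta\le\sqrt{N\ell/n}.$$
Lemma 2 with $k'=n$ and $s=\rho\eta$ gives
$$\Gamma(\Theta_n)-\Gamma(\Theta_{k(m_0)})\lesssim\ell^2N^{-1/4}/n\lesssim1/n.$$
Since $\Gamma(\Theta_n)\ge g\ge C_0/n$, (8) follows.

*The intermediate scales.* Starting from $m_0$, double $m$ until it first lies in $[m_1,2m_1]$. This takes $O(\ell)$ steps. At each step apply Lemma 2 with $k=k(m)$ and $k'=k(m/2)$. Here $r\lesssim\sqrt m/n$, and (6) allows $s=C\sqrt{gV/m}$.

Write $H=d\ell+u$. Since $A^2\lesssim m\lesssim nV/A$,
$$\sqrt{rs\eta}\lesssim\frac{(AVH)^{1/4}}n,\qquad(r+s)\eta\lesssim\frac{\sqrt{VH/A}}n.$$
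Summing the steps and using (7) and (8), we get $A\lesssim\ell^2\big((AVH)^{1/4}+\sqrt{VH/A}\big)$. Hence
$$A^3\lesssim\ell^8VH\lesssim V(d+u)\log^9(A+d).$$
If $A\le d$, then $u\le d$ and $A^3\lesssim Vd^+$, contradicting (5). If $A>d$, then $A\lesssim\log^9(2A)$, contradicting $A\ge C_0$. This proves (4) and Theorem 1. ∎

### 5.2 The lower bound

We make the maximizing player compute a chosen Lipschitz function of the empirical distribution. The result tilts the other player's loss towards directions that look worse on the sample than in the population. The notation here is independent of Section 5.1.

Let $\xi$ be uniform on a finite set $\Xi$. Write $p^\circ$ for the uniform probability vector and $\hat p$ for the empirical one. Let $Q$ be the product of $m$ Euclidean unit balls in $\mathbb R^b$, with elements $q=(q_1,\dots,q_m)$.

Suppose each $h(\cdot,\xi):\mathbb R^{mb}\to\mathbb R$ is convex and $1$-Lipschitz, vanishes at $0$, and depends on one block only. For a probability vector $p$, put $h_p=\sum_\xi p_\xi h(\cdot,\xi)$.

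**Lemma 3.** *Let $a>0$ and $1\le\lambda\le m$. Let $T$ map probability vectors to $\mathbb R^{mb}$, be $K$-Lipschitz in Euclidean norms, and satisfy $\sum_j|T_j(p)|\lesssim1$. Let $q(p)$ minimize $h_p(q)+a|q|^2-\langle T(p),q\rangle$ over $Q$. Assume*
$$am\lesssim1,\qquad Ka\sqrt m\lesssim1,\qquad|\Xi|\le mK^2,\qquad\mathbb E(h_{\hat p}-h_{p^\circ})(q(\hat p))\gtrsim am/\lambda.\tag{9}$$
*Then some problem of dimension $|\Xi|+mb+1$ has $\mathcal L\lesssim1$, geometry constants at most $\lambda$, and $\mathbb E\Delta^s\gtrsim a^2m/\lambda$. Its norms are Euclidean if $\lambda=1$.*

**Lemma 4.** *The hypotheses of Lemma 3 can be satisfied in each of the following ways.*

*(a) For an integer $\lambda\ge2$ with $\lambda^4\le n$: in dimension $2\lambda+1$, with $a^2m/\lambda=\lambda/n$.*

*(b) For integers $k,\lambda\ge1$ with $2k^3\lambda^4\le n$: in dimension $O(k^3\lambda^2\log(ek))$, with $a^2m/\lambda=k\lambda/n$.*

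The proofs are in Appendices C and D. Adding unused Euclidean coordinates turns a problem of smaller dimension into one of dimension $d$.

To obtain the first term of $R(d^-)$, use (a) with $\lambda=\lfloor\min\{\Lambda,n^{1/4}\}/3\rfloor$. If this integer is less than $2$, use instead $F=x^2/2-\xi x-y^2/2$ on $[-1,1]^2$ with a uniform sign $\xi$. That problem has $\mathbb E\Delta^s=1/(2n)$.

For the second term, let $\lambda=\lfloor\min\{\Lambda,\sqrt{n/d^-}\}\rfloor$, so that the term has order $(\lambda d^-)^{1/3}$. Fix a small constant $c\le1/2$.

- If $\lambda^2\le cd^-$, apply (b) with $k=\lfloor(cd^-/\lambda^2)^{1/3}\rfloor$. Then $2k^3\lambda^4\le n$, the dimension is at most $d$, and $k\lambda\gtrsim(\lambda d^-)^{1/3}$.
- Otherwise $(\lambda d^-)^{1/3}\lesssim\lambda\le\Lambda$. Also $d^-\lesssim\sqrt n$, so $(nd^-)^{1/6}\lesssim n^{1/4}$. The second term is then at most a constant times the first.

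Taking the better of the two problems proves Theorem 2. ∎

## 6 Conclusion

Strong convexity–concavity and Lipschitz continuity alone give SAA a $1/n$ rate in every fixed dimension. The price is a factor of about $d^{1/3}$ in Euclidean and $\ell_1$ geometry, and up to $d$ in other norms. We have not determined the exact power of $\log d$, or whether the term $(ud^+)^{1/3}$ in the tail bound is necessary for large $u$. Theorem 2 concerns the worst norm with a given $\Lambda$, and it would be interesting to find the rate for each individual norm.

## Appendix A. Proof of Lemma 1

Let $n/2\le k\le n$.

**Subsamples.** We first show that
$$\mathbb E\|\hat z_k-\hat z\|\le3r_k.\tag{10}$$
For $k<n$, let $z'$ be the ESP solution for $\xi_2,\dots,\xi_k,\xi_n$. As in [2], applying (3) to the two samples gives
$$k\|z'-\hat z_k\|^2\le\Phi(z',\hat z_k,\xi_1)-\Phi(z',\hat z_k,\xi_n)\le2\|z'-\hat z_k\|.$$
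By exchangeability and (3),
$$\mathbb E\Phi(\hat z_k,\hat z,\xi_n)\le\tfrac2k+\mathbb E\Phi(z',\hat z,\xi_n)=\tfrac2k+\mathbb E\mathbf P_k\Phi(\hat z_k,\hat z)\le\tfrac2k.$$
On the other hand, (3) gives
$$\sum_{i>k}\Phi(\hat z_k,\hat z,\xi_i)=(n\mathbf P_n-k\mathbf P_k)\Phi(\hat z_k,\hat z)\ge\tfrac{n+k}2\|\hat z_k-\hat z\|^2.$$
Thus $\mathbb E\|\hat z_k-\hat z\|^2\le\frac{4(n-k)}{k(n+k)}\le9r_k^2$, proving (10).

**Averages.** Call a random $U=(z,w)\in B^2$ a *$k$-average* if, conditionally on $\xi_1,\dots,\xi_k$, every continuous convex function has no larger mean at $U$ than at $\Theta_n$. By Jensen's inequality, $\Theta_{k'}$ is a $k$-average for $k'\ge k$. Any convex combination of $k$-averages with fixed weights is also one.

With $\bar G=\mathbb EG(\hat z)\ge g$, every $k$-average satisfies
$$\mathbb E\|z-\hat z_k\|\le3r_k,\qquad\bar G-6r_k\le\mathbb E\mathbf P\Phi(U)\le\bar G.\tag{11}$$
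The first bound follows from (10). The last follows from $\mathbf P\Phi(z,w)\le G(z)$ and convexity of $G$. For the remaining bound, concavity in $w$ gives
$$\mathbb E\mathbf P\Phi(z,w)\ge\mathbb E\mathbf P\Phi(\hat z_k,w)-3r_k\ge\mathbb E\mathbf P\Phi(\hat z_k,\hat w)-3r_k\ge\bar G-6r_k.$$

**Entropy.** The chain rule gives $\sum_{i\le n}\kappa_i\le u$. For $k<k'$, define
$$\nu=\mathrm{Law}(\xi_{k+1},\dots,\xi_{k'}\mid\xi_1,\dots,\xi_k),\qquad\nu^-=\mathrm{Law}(\xi_{k+1},\dots,\xi_{k'}\mid\xi_2,\dots,\xi_k).$$
Their densities are ratios of marginal densities. Taking logarithms and using exchangeability, we obtain
$$\mathbb E\,\mathrm{KL}(\nu\|\nu^-)=\kappa_{k'}-\kappa_k.\tag{12}$$
Hence $\kappa_k\le\kappa_{k'}$ for all $k'>k$, and $\kappa_k\le u/(n-k+1)$.

**Bounds on $\Gamma$.** The variable $\Theta_k$ is symmetric in $\xi_1,\dots,\xi_k$. By (3) and (11),
$$\mathbb E\Phi(\Theta_k,\xi_1)=\mathbb E\mathbf P_k\Phi(Z_k,W_k)\le\mathbb E\mathbf P_k\Phi(\hat z_k,W_k)+3r_k\le3r_k.$$
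Together with (11), this gives $\Gamma(\Theta_k)\ge g-9r_k$.

For the upper bound, replace $\xi_1$ by $\xi_k$ in the definition of $\Gamma(\Theta_k)$. Then replace $\Theta_k$ by $\Theta_{k-1}$, at a cost of at most $2\mathbb E\|\Theta_k-\Theta_{k-1}\|$. Since $|\Phi|\le2\rho$ on $B^2$, Pinsker's inequality bounds what remains by $C\rho\sqrt{\kappa_k}$. Thus $\Gamma(\Theta_k)\lesssim s_k$.

**Choice of $k(m)$.** A $1$-strongly convex function $f$ satisfies $\mathbb Ef(X)\ge f(\mathbb EX)+\frac12\mathbb E\|X-\mathbb EX\|^2$. Put $j=n-2m$. Apply this inequality conditionally to the increments of $Z_i$ and $W_i$ for $i>j$, with two choices of $f$.

With $f=\omega(\cdot-z^*)$, each sum of expected squared increments is at most $\Lambda\rho^2$.

The function $f=\mathbf P\Phi(\cdot,\hat z_j)$ is determined by $\xi_1,\dots,\xi_j$, and gives
$$\sum_{i>j}\mathbb E\|Z_i-Z_{i-1}\|^2\le2\mathbb E[\mathbf P\Phi(\hat z,\hat z_j)-\mathbf P\Phi(Z_j,\hat z_j)]\le12r_j,$$
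$$\sum_{i>j}\mathbb E\|W_i-W_{i-1}\|^2\le2\mathbb E[G(\hat z_j)-\mathbf P\Phi(\hat z_j,\hat w)]\le4\mathbb E\|\hat z_j-\hat z\|\le12r_j.$$
One of the $m$ indices $j<k\le n-m$ therefore satisfies
$$\mathbb E\|\Theta_k-\Theta_{k-1}\|^2\lesssim\min\{\Lambda g,\sqrt m/n\}/m.$$
It also satisfies $\rho^2\kappa_k\le16gu/m$. Take it as $k(m)$. ∎

## Appendix B. Proof of Lemma 2

**Reduction to nonnegative functions.** Write $\Theta_i=\theta_i(\xi_1,\dots,\xi_i)$, where $\theta_i$ is symmetric and takes values in $B^2$ everywhere. Given $\xi_1,\dots,\xi_k$, draw independent *branches* $\beta_1,\beta_2,\dots$ from $\nu$. Put
$$X_a=\theta_{k'}(\xi_1,\dots,\xi_k,\beta_a).$$
These are conditionally independent copies of $\Theta_{k'}$ with conditional mean $\Theta_k$.

Let $U_l$ be the mean of the first $2^l$ copies and $U_l'$ the mean of the next $2^l$. Both are $k$-averages. Moreover $U_{l+1}=(U_l+U_l')/2$ and $\Gamma(U_0)=\Gamma(\Theta_{k'})$.

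Comparing the norm with a Euclidean one by John's theorem gives $\mathbb E\|U_l-\Theta_k\|\lesssim\sqrt d\,\rho\,2^{-l/2}$. Choose $l_*\lesssim\ell$ for which this expectation is at most $r$.

For $\theta=(z,w)$ and $\theta'=(z',w')$, define
$$D_1(\theta,\theta',\xi)=\Phi\big(\tfrac{\theta+\theta'}2,\xi\big)-\tfrac12\Phi(\theta,\xi)-\tfrac12\Phi(\theta',\xi)+\tfrac12\|z-z'\|,$$
$$D_2(\theta,\theta',\xi)=\Phi(\theta',\xi)-\Phi(\theta,\xi)+\|\theta-\theta'\|.$$
Both functions are $C$-Lipschitz on $B^4$ and take values in $[0,C\rho]$. Nonnegativity of $D_1$ follows from concavity in $w$ and the Lipschitz bound in $z$.

Telescope along $U_0,\dots,U_{l_*},\Theta_k$. This expresses $\Gamma(\Theta_{k'})-\Gamma(\Theta_k)$ as a sum of $l_*+1$ terms of the form
$$\mathbb E[D(\tau,\xi_1)-\mathbf PD(\tau)].\tag{13}$$
In each term, either $D=D_1$ and $\tau=(U_l,U_l')$, or $D=D_2$ and $\tau=(U_{l_*},\Theta_k)$. By (11) and the choice of $l_*$, in both cases
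$$\mathbb E\mathbf PD(\tau)\le9r.\tag{14}$$
Fix $M>0$ and split
$$D=f+\chi^2,\qquad f=\frac{MD}{M+D},\qquad\chi=\frac D{\sqrt{M+D}}.$$
Then $0\le f\le M$. As functions of $D$, the parts $f$ and $\chi$ are Lipschitz with constants $1$ and $M^{-1/2}$, respectively.

**Small values.** We claim that
$$\mathbb E[f(\tau,\xi_1)-\mathbf Pf(\tau)]\lesssim\sqrt{Mr}\,\eta+M\eta^2+r\eta.\tag{15}$$
By symmetry the left side equals $\mathbb E(\mathbf P_k-\mathbf P)f(\tau)$.

Suppose $J$ functions $Y_j$ of the sample satisfy $\int e^{Y_j}dP^n\le1$. The density bound and Jensen's inequality then give
$$\mathbb E\max_jY_j\le u+\log J.\tag{16}$$
Let $\pi_i$ be a nearest-point map onto a $2^{-i}r$-net of $B^4$ whose log-cardinality is $O(d(\ell+i))$.

For a fixed net point and $0<t\le1/M$, the variable $tk[(\mathbf P_k-\mathbf P)f-tM\mathbf Pf]$ is admissible in (16). Indeed, $e^v\le1+v+v^2$ for $v\le1$, and $\mathbf Pf^2\le M\mathbf Pf$. By (14), $\mathbb E\mathbf Pf(\pi_0\tau)\lesssim r$. Therefore
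$$\mathbb E(\mathbf P_k-\mathbf P)f(\pi_0\tau)\lesssim\inf_{0<t\le1/M}\big(tMr+\eta^2/t\big)\lesssim\sqrt{Mr}\,\eta+M\eta^2.$$
The increment $f(\pi_{i+1}\tau,\cdot)-f(\pi_i\tau,\cdot)$ is bounded by $C2^{-i}r$. By Hoeffding's lemma and (16), these increments contribute at most
$$C\sum_{i\ge0}2^{-i}r\sqrt{(u+d(\ell+i))/n}\lesssim r\eta.$$
This proves (15).

The same argument applies to $D$ itself with $M=C\rho$. Summing the terms (13) then proves the lemma for $s=\rho\eta$. From now on, let $s\ge s_k+s_{k'}$.

**Large values.** If $\chi\ge0$ has oscillation at most $b$, then for probability measures $\alpha,\alpha'$,
$$\big|\|\chi\|_{L^2(\alpha)}-\|\chi\|_{L^2(\alpha')}\big|\le2b\sqrt{\mathrm{KL}(\alpha\|\alpha')}.\tag{17}$$
To see this, integrate $0\le\chi^2-(\inf\chi)^2\le2b\chi$ against
$$d\alpha-d\alpha'=(\sqrt{d\alpha}-\sqrt{d\alpha'})(\sqrt{d\alpha}+\sqrt{d\alpha'}).$$
Apply Cauchy–Schwarz and $\int(\sqrt{d\alpha}-\sqrt{d\alpha'})^2\le\mathrm{KL}(\alpha\|\alpha')$, and divide by the sum of the two norms. By Minkowski's inequality, (17) also applies when one conditional law is changed, with the expected divergence on the right.

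Let $\xi\sim P$ be independent of everything else. We pass from $\|\chi(\tau,\xi_1)\|_{L^2}$ to $\|\chi(\tau,\xi)\|_{L^2}$ in four moves.

1. Replace each $X_a$ by $\theta_{k'-1}(\xi_2,\dots,\xi_k,\beta_a)$, and $\Theta_k$ by $\theta_{k-1}(\xi_2,\dots,\xi_k)$. By exchangeability, these move by at most $s_{k'}$ and $s_k$ in $L^2$. The norm of $\chi$ changes by $O(s/\sqrt M)$.
2. Change the conditional laws of the branches from $\nu$ to $\nu^-$, one at a time. At level $l$ there are at most $2^{l+1}$ branches, and the oscillation of $\chi$ in each is $O(2^{-l}\rho/\sqrt M)$. By (12) and (17), the total change is $O(\rho\sqrt{\kappa_{k'}/M})$.
3. The parameter $\tau$ is now conditionally independent of $\xi_1$ given $\xi_2,\dots,\xi_k$. Replace the last argument $\xi_1$ by $\xi$. By exchangeability and (17), the change is $O(\rho\sqrt{\kappa_k/M})$.
4. Undo moves 2 and 1, keeping the last argument $\xi$. The same estimates apply.

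Thus $\|\chi(\tau,\xi_1)\|_{L^2}\le\|\chi(\tau,\xi)\|_{L^2}+Cs/\sqrt M$. Square this inequality and use $\chi^2\le D$ and (14) to get
$$\mathbb E[\chi^2(\tau,\xi_1)-\mathbf P\chi^2(\tau)]\lesssim s\sqrt{r/M}+s^2/M.\tag{18}$$
With $M=s/\eta$, estimates (15) and (18) bound each term (13) by $C(\sqrt{rs\eta}+(r+s)\eta)$. There are $O(\ell)$ terms. ∎

## Appendix C. Proof of Lemma 3

**The maximizing player.** Let $\psi(p)$ be the minimum value attained at $q(p)$. Then $|\psi(p)|\lesssim1$, and $\psi$ is Lipschitz with constant $\sqrt{|\Xi|}+K\sqrt m\le2K\sqrt m$. Define
$$y(p)=\Big(p,\ \frac{T(p)}{3K},\ \frac{\psi(p)}{3K\sqrt m}\Big).$$
It satisfies $|y(p)-y(p')|^2\le2|p-p'|^2$.

Let $\mathcal Y$ be the convex hull of these points, with the Euclidean norm. It is compact and has diameter at most $2$. For $y=(y_1,y_2,y_3)$, put
$$\Psi(y)=\max_p\Big\{2\langle p,y_1\rangle-|p|^2+\tfrac12|y-y(p)|^2\Big\}.$$
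This function is $1$-strongly convex and $4$-Lipschitz on $\mathcal Y$. The bound on $|y(p)-y(p')|$ gives $\Psi(y(p))=|p|^2$. Also $\Psi(y)\ge2\langle p,y_1\rangle-|p|^2$ for all $y$. Hence $y(p)$ maximizes $2\langle p,y_1\rangle-\Psi(y)$.

**The minimizing player.** Let $\mathcal X=\{(t,v):0\le t\le a,\ v\in tQ\}$, with the norm
$$\|(t,v)\|_x=\max\Big\{\max_j|v_j|,\ \sqrt{(|v|^2+mt^2)/\lambda}\Big\}.$$
The function $\omega=(|v|^2+mt^2)/2$ shows that its geometry constant is at most $\lambda$. The norm is Euclidean when $\lambda=1$, and it always dominates $|t|$.

**The loss.** With $e_\xi$ the coordinate vector of $\xi$, define
$$F(x,y,\xi)=t\,h(v/t,\xi)+\frac{a|v|^2}t+\frac m\lambda t^2-3K\big(\langle y_2,v\rangle+\sqrt m\,y_3t\big)+2\langle e_\xi,y_1\rangle-\Psi(y).$$
The first two terms are set to zero at $t=0$.

The first term is a perspective of a convex function, so it is convex. At $v=tq$ with $t>0$, the second derivative of the next two terms in the direction $(t',v')$ is at least
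$$2|v'-t'q|^2+\frac{2m}\lambda t'^2\ \ge\ \frac23\Big(|v'-t'q|+|t'|\sqrt{2m/\lambda}\Big)^2\ \ge\ \frac23\|(t',v')\|_x^2.$$
Thus Assumption 1 holds with $\sigma_x=2/3$ and $\sigma_y=1$.

The derivatives in $x$ satisfy
$$|\partial_tF|+\sum_j|\nabla_{v_j}F|\le3+5am+\sup_p\Big(\sum_j|T_j(p)|+|\psi(p)|\Big)\lesssim1.$$
Hence $L_x\lesssim1$. Also $L_y\le3Ka\sqrt{2m}+6\lesssim1$, so $\mathcal L\lesssim1$.

**The gap.** The point $y(\hat p)$ is the empirical best response to $x=0$. At $y=y(\hat p)$, moving from $x=0$ to $x=(t,tq)$ changes the empirical loss by
$$t\big[h_{\hat p}(q)+a|q|^2-\langle T(\hat p),q\rangle-\psi(\hat p)\big]+\frac m\lambda t^2\ge0.$$
So $(0,y(\hat p))$ is the unique ESP solution. Evaluating the population loss at $x=(t,tq(\hat p))$ gives
$$\Delta^s\ge F(0,\hat y)-F(x,\hat y)=t\,(h_{\hat p}-h_{p^\circ})(q(\hat p))-\frac m\lambda t^2.$$
Take $t=ca$ with $c$ small, take expectations, and use (9). ∎

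## Appendix D. Proof of Lemma 4

In both constructions $|\Xi|\ge2$ and $\mu:=n/|\Xi|\ge1$. The variable $n\hat p_\xi-\mu$ is centered, has variance in $[\mu/2,\mu]$, and has fourth moment at most $4\mu^2$. By Hölder's inequality, its positive part has mean at least $c\sqrt\mu$. The Paley–Zygmund inequality then gives an absolute $c_1>0$ such that
$$\Pr\{n\hat p_\xi-\mu\ge c_1\sqrt\mu\}\ge c_1.$$
Let $\gamma_\xi(p)$ be $(np_\xi-\mu)/(c_1\sqrt\mu)$ clipped to $[0,1]$. The map $\gamma$ is $O(\sqrt{n|\Xi|})$-Lipschitz, and
$$\mathbb E\big[(\hat p_\xi-p^\circ_\xi)\mathbf 1\{\gamma_\xi(\hat p)=1\}\big]\ge c_1^2\sqrt\mu/n.\tag{19}$$

**Part (a).** Take $m=\lambda$, $b=1$, $\Xi=\{1,\dots,m\}$ and $h(q,j)=q_j$. Set $a=\sqrt{m/n}$ and $T(p)=p+2a\gamma(p)$. Then $q(p)=\gamma(p)$, and we may take $K=Cm$. Since $m^4\le n$, the bound on $\sum_j|T_j|$ and the first three conditions in (9) hold.

Every term of $\sum_j(\hat p_j-p_j^\circ)\gamma_j(\hat p)$ is nonnegative. By (19), the sum has mean at least $c_1^2\sqrt{m/n}=c_1^2am/\lambda$. This is the last condition in (9).

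**Part (b).** We need a $3$-Lipschitz map $\varphi$ from $[0,1]^k$ to the unit sphere of $\mathbb R^b$, with $b\lesssim k\log(ek)$, such that
$$\langle\varphi(\alpha),\varphi(\alpha')\rangle\le3/4\quad\text{whenever }|\alpha-\alpha'|\ge1.\tag{20}$$
Take $b'=\lceil Ck\log(ek)\rceil$ independent standard Gaussian vectors $\zeta_i\in\mathbb R^k$. Let $b=2b'$ and
$$\varphi(\alpha)=b'^{-1/2}\big(\cos\langle\zeta_i,\alpha\rangle,\ \sin\langle\zeta_i,\alpha\rangle\big)_{i\le b'}.$$
With probability at least $1-e^{-b'/2}$, the matrix with rows $\zeta_i$ has operator norm at most $3\sqrt{b'}$. In that case both $\varphi$ and $S(v)=\frac1{b'}\sum_i\cos\langle\zeta_i,v\rangle$ are $3$-Lipschitz.

The inner product in (20) equals $S(\alpha-\alpha')$, and $\mathbb ES(v)=e^{-|v|^2/2}<0.61$ for $|v|\ge1$. The set $\{v\in[-1,1]^k:|v|\ge1\}$ has a $0.01$-net of size $e^{O(k\log(ek))}$. For large $C$, Hoeffding's inequality gives $S\le0.7$ on this net with probability at least $1/2$. So a suitable $\varphi$ exists, and we fix it.

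Now take $m=2k^2\lambda^2$, $\Xi=\{1,\dots,m\}\times\{1,\dots,k\}$ and $a=\lambda\sqrt{k/(mn)}$. The condition $2k^3\lambda^4\le n$ gives $\mu\ge1$ and $am\le1$. Write $\gamma_j=(\gamma_{j1},\dots,\gamma_{jk})$. For a large constant $C_2$, define
$$h(q,(j,l))=\Big(\max_{\alpha\in[0,1]^k,\ \alpha_l=1}\langle q_j,\varphi(\alpha)\rangle-\frac78\Big)_+,\qquad T_j(p)=\frac{32(C_2+2)}m\,\varphi(\gamma_j(p)).$$
We may take $K=C\sqrt{nk/m}$. Then $Ka\sqrt m=Ck\lambda/\sqrt m\lesssim1$ and $|\Xi|\le mK^2$. It remains to check the last condition in (9).

Call block $j$ *regular* if $\sum_l\hat p_{jl}\le C_2/m$. By Markov's inequality, this fails with probability at most $1/C_2$.

Write $q=q(\hat p)$ and $\varphi_j=\varphi(\gamma_j(\hat p))$. The problem defining $q$ separates over blocks. In a regular block, $h_{\hat p}+a|\cdot|^2$ is $(C_2+2)/m$-Lipschitz. Comparing $q_j$ with $\varphi_j$ therefore gives
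$$16|q_j-\varphi_j|^2\le32(1-\langle q_j,\varphi_j\rangle)\le|q_j-\varphi_j|.$$
So $|q_j-\varphi_j|\le1/16$. It follows that $h(q,(j,l))\ge1/16$ when $\gamma_{jl}(\hat p)=1$. When $\hat p_{jl}\le p_{jl}^\circ$, we have $\gamma_{jl}(\hat p)=0$, and (20) gives $h(q,(j,l))=0$.

Since $0\le h\le1/8$ on $Q$, every block satisfies
$$\sum_l(\hat p_{jl}-p^\circ_{jl})\,h(q,(j,l))\ge\frac1{16}\sum_l(\hat p_{jl}-p^\circ_{jl})\mathbf 1\{\gamma_{jl}(\hat p)=1\}-\mathbf 1\{j\text{ not regular}\}\sum_l|\hat p_{jl}-p^\circ_{jl}|.$$
By (19) and Cauchy–Schwarz, the right side has mean at least
$$\frac{k\sqrt\mu}n\Big(\frac{c_1^2}{16}-C_2^{-1/2}\Big).$$
Choose $C_2$ large and sum over the blocks. The total is at least $c\sqrt{mk/n}=c\,am/\lambda$, as required. Finally, the dimension is $mk+mb+1\lesssim k^3\lambda^2\log(ek)$, and $a^2m/\lambda=k\lambda/n$. ∎
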